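# How many exact observations are data with arbitrary measurement errors worth?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ is drawn from a density on $[0,1]$ that is bounded away from zero and lies in a Hölder ball of smoothness $s>1$. It is observed with errors of average absolute value at most $\eta$, which are otherwise arbitrary. We show that, in the sense of Le Cam's deficiency, such data are worth a number of exact observations of order
$$\min\Big\{n,\ (\sqrt n/\eta)^{4s/(4s+3)},\ \eta^{-(2s+1)/(s+2)}\Big\}.$$
Below this order, the data can be transformed into a sample that is asymptotically i.i.d. from the true density in total variation. Above it, among sample sizes up to $n$, some decision problem is solvable from the exact sample but not from the data. For $s\ne3$ we also find the order of $\eta$ below which no observation is lost. It is $n^{-1/2-3/(4s)}$ for $s<3$ and $n^{-1/2-7/(8s+4)}$ for $s>3$. At $s=3$ we obtain this last threshold up to a logarithmic factor. The results are applied to quantile estimation.

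*Key words and phrases:* Asymptotic equivalence, Le Cam deficiency, measurement errors, quantile estimation, Wasserstein contamination.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with density $f$ on $[0,1]$. Suppose that we observe only $\bar X=(\bar X_1,\dots,\bar X_n)$, where
$$\frac1n\sum_{i=1}^n|X_i-\bar X_i|\le\eta\quad a.s.\tag{1.1}$$
The errors may depend on each other, on $f$, and on the whole sample.

Hansmann and Kohler (2017) asked whether such errors can be ignored in quantile estimation. If the distribution function has a positive derivative at the quantile, they obtained the rate $n^{-1/2}+\sqrt\eta$ for the plug-in estimate, and proved it optimal under their assumptions. The same question has been studied for regression (cf., Kohler (2006)) and for distribution and density estimation (cf., Bott, Devroye, and Kohler (2013)). In robust statistics, models of this kind are called Wasserstein contamination (cf., e.g., Zhu, Jiao, and Steinhardt (2022)). Chao and Dobriban (2023) determined minimax risks for location estimation and linear regression. For i.i.d. contamination they also showed that an $s$-smooth density can be estimated at a point with the optimal rate
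$$n^{-s/(2s+1)}+\eta^{s/(s+2)}.\tag{1.2}$$

These results treat one estimation problem at a time. In this paper we ask when the errors are harmless for all statistical problems at once, and how many observations they cost otherwise. In the language of Le Cam (1964), we ask for which $N\le n$ the data can be randomized into a vector whose law is close, in total variation, to that of $N$ exact observations. Every test, confidence set, and limit theorem for i.i.d. data then applies to the randomized vector.

For Hölder classes of densities bounded away from zero, with $s>1$, we determine the critical order of $\eta$ as a function of $n$ and $N$ (Theorems 1 and 2). A logarithmic gap remains only if $s=3$ and $N/n$ approaches one. The rate (1.2) suggests that the data are worth $\min\{n,\eta^{-(2s+1)/(s+2)}\}$ exact observations. This guess is too large by a power of $n$ in a whole range of error sizes (Corollary 1). The reason is that the errors can manipulate the sampling noise, and every faithful transformation has to pass some of this noise on. For $N=n$, the critical exponent changes its form at $s=3$ (Corollary 2).

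Transformations of samples have been studied in several other settings. Nussbaum (1996) proved that exact observations are asymptotically equivalent to Gaussian white noise, and we use his theorem. Canonne, Gouleakis, and Rubinfeld (2015) correct samples from a perturbed distribution so as to restore a structural property. Blanc and Valiant (2024) reduce sample-dependent to sample-independent corruption, at a polynomial cost in the sample size. Axelrod et al. (2022) compare exact samples of different sizes. Their observation that the variance of $d$ Gaussian coordinates can be changed unnoticeably by a factor $1+o(d^{-1/2})$ enters our proof for $s>3$.

Two further ideas come from differential privacy. One is to stabilize a statistic by clipping it and adding noise (cf., Dwork and Roth (2014)). The other is the fingerprinting principle, that an accurate output must be correlated with its input (cf., Bun, Ullman, and Vadhan (2014), Dwork et al. (2015)). To our knowledge, the deficiency under (1.1) has not been studied before.

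We use the following notation. $P_f^N$ is the law of $N$ independent observations with density $f$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and random variables may stand for their laws. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $x_+=\max\{x,0\}$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, $f$, or the errors, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Section 2 contains the main results, and Section 3 applies them to quantiles. The theorems are proven in the supplementary materials that follow.

## 2. Main results

Fix $s>1$, $L>1$, and $c_0\in(0,1)$. With $r=\lceil s\rceil-1$, set
$$\|f\|_{C^s}=\max_{0\le i\le r}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{s-r}}.$$
Let $\mathcal F$ be the set of densities on $[0,1]$ with $f\ge c_0$ and $\|f\|_{C^s}\le L$. Let $\mathcal Q_n(f,\eta)$ be the set of laws of all $\bar X$ that satisfy (1.1) for some $X\sim P_f^n$. The deficiency of the data with respect to $N$ exact observations is
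$$\delta(n,\eta,N)=\inf_K\ \sup_{f\in\mathcal F}\ \sup_{Q\in\mathcal Q_n(f,\eta)}\mathrm{TV}(KQ,P_f^N),$$
where $K$ ranges over the Markov kernels from $\mathbb R^n$ to $[0,1]^N$.

A decision problem consists of a standard Borel action space and a loss $\ell(f,z)\in[0,1]$ that is measurable in the action $z$. Its minimax risk over randomized rules $\hat z$ is
$$\mathcal R(\ell,n,\eta)=\inf_{\hat z}\ \sup_{f\in\mathcal F}\ \sup_{Q\in\mathcal Q_n(f,\eta)}\mathbf E_Q\,\ell(f,\hat z(\bar X)).$$
Composing a rule for exact data with $K$ shows that
$$\Delta(n,\eta,N):=\sup_\ell\{\mathcal R(\ell,n,\eta)-\mathcal R(\ell,N,0)\}\le\delta(n,\eta,N)\le1.$$

From now on $\eta=\eta_n>0$, and $N=N_n\le n$ tends to infinity.

### 2.1. The critical size of the errors

Set $\kappa=1-N/n+n^{-1/(4s+2)}$ and
$$\eta^*=\min\Big\{N^{-\frac{s+2}{2s+1}},\ \ \sqrt n\,N^{-1-\frac3{4s}}\,\kappa^{\frac{(s-3)_+}{2s}}\Big\}.\tag{2.1}$$

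**Theorem 1.** *Let $s>1$ and $\eta/\eta^*\to0$. If $s=3$, assume in addition that $\limsup N/n<1$ or that $(\log n)^{5/4}\eta/\eta^*\to0$. Then $\delta(n,\eta,N)\to0$.*

Above $\eta^*$ the comparison fails completely, even if the data may be processed differently for each decision problem.

**Theorem 2.** *Let $s>1$ and $\eta/\eta^*\to\infty$. Then $\Delta(n,\eta,N)\to1$, and hence $\delta(n,\eta,N)\to1$.*

**Remark 1.** The second term in (2.1) has the following informal explanation. A sample that passes for $N$ exact observations must reflect $f$ on $m\approx N^{1/(2s)}$ cells. This forces a correlation of order $\sqrt{N/n}$ between the fluctuations of input and output in a typical cell. Errors of average size $\eta$ can dictate the input fluctuations in $k\approx\eta\sqrt n\,m^{3/2}$ cells. The dictated pattern becomes visible in the output once $kN/n$ is large.

**Remark 2.** The theorems make no claim for $\eta\asymp\eta^*$ or for $s\le1$. The kernel in Theorem 1 uses the parameters of $\mathcal F$. The decision problems in Theorem 2 depend on $n$ and are constructed for the proof, so a particular problem may tolerate larger errors.

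### 2.2. The effective sample size

**Corollary 1.** *Let $s>1$ and*
$$N^*=\min\Big\{n,\ (\sqrt n/\eta)^{4s/(4s+3)},\ \eta^{-(2s+1)/(s+2)}\Big\}.$$
*If $N/N^*\to0$, then $\delta(n,\eta,N)\to0$. If $N/N^*\to\infty$, then $\Delta(n,\eta,N)\to1$.*

*Proof.* In the first case $N/n\to0$, $\kappa\to1$, and $\eta/\eta^*\to0$. In the second case, $N\le n$ implies that $N^*$ is eventually one of the last two terms. Since $\kappa\le2$, this gives $\eta/\eta^*\to\infty$. □

For $\eta=n^{-x}$, the middle term is the smallest if and only if
$$\frac{2s(s+2)}{4s^2+2s+3}<x<\frac12+\frac3{4s}.$$
For example, let $s=2$ and $\eta=n^{-4/5}$. Then (1.2) is still the error-free rate, but $N^*=n^{52/55}$.

Next we consider when no observation is lost.

**Corollary 2.** *Let $s>1$ and*
$$\beta(s)=\frac12+\max\Big\{\frac3{4s},\frac7{8s+4}\Big\}.$$
*If $n^{\beta(s)}\eta\to\infty$, then $\Delta(n,\eta,n)\to1$. If $s\ne3$ and $n^{\beta(s)}\eta\to0$, or if $s=3$ and $n^{3/4}(\log n)^{5/4}\eta\to0$, then $\delta(n,\eta,n)\to0$ and*
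$$\sup_\ell|\mathcal R(\ell,n,\eta)-\mathcal R(\ell,n,0)|\to0.$$

*Proof.* For $N=n$ we have $\eta^*=n^{-\beta(s)}$. Also, $\mathcal R(\ell,n,\eta)\ge\mathcal R(\ell,n,0)$, because the errors may vanish. □

## 3. Application to quantile estimation

Let $q_\alpha$ be the $\alpha$-quantile of $f$. Let $Z_{(1)}\le\dots\le Z_{(N)}$ be the ordered output of a kernel that attains $\delta(n,\eta,N)$ up to $o(1)$.

**Corollary 3.** *Under the assumptions of Theorem 1, for each $f\in\mathcal F$, each $\alpha\in(0,1)$, and all errors satisfying (1.1),*
$$\sqrt N\,f(q_\alpha)\,\frac{Z_{(\lceil N\alpha\rceil)}-q_\alpha}{\sqrt{\alpha(1-\alpha)}}\to\mathcal N(0,1)\quad\text{in distribution}.$$
*Moreover, uniformly in $f\in\mathcal F$, the errors, $\alpha$, and $1\le i<j\le N$,*
$$\mathbf P\{Z_{(i)}\le q_\alpha\le Z_{(j)}\}=\sum_{k=i}^{j-1}\binom Nk\alpha^k(1-\alpha)^{N-k}+o(1).$$

*Proof.* Both statements hold for exact samples (cf., e.g., Chapter 2 in Serfling (1980)). By Theorem 1, all probabilities change by $o(1)$, uniformly. □

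The rate $n^{-1/2}+\sqrt\eta$ is of order $n^{-1/2}$ only if $\eta=O(1/n)$. For $s\neq3$, Corollary 3 with $N=n$ gives the error-free limit law and confidence levels whenever $\eta=o(n^{-\beta(s)})$. Here $\beta(s)<1$ for $s>3/2$, and $\beta(s)\to1/2$ as $s\to\infty$. This is compatible with the lower bound of Hansmann and Kohler (2017), which is not restricted to a Hölder ball.

## Supplementary Materials

Throughout, $\rho=N/n$, and $\zeta,\zeta',\zeta_0$ denote fresh independent standard normal variables or vectors. It suffices to prove each theorem along some subsequence of an arbitrary subsequence, and we do so without changing the notation.

### S1. Auxiliary results

We use four known facts.

**(F1)** By Pinsker's inequality, $\mathrm{TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|$ and $\mathrm{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu,I))\lesssim\|\Sigma-I\|_F$. By conditioning, for any jointly distributed $H,Y,Y'$,
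$$\mathrm{TV}\big((H,Y+\zeta),(H,Y'+\zeta)\big)\le\mathbf E\|Y-Y'\|.$$

**(F2)** (Zhai (2018), Theorem 1.1.) Let $Y_1,\dots,Y_p$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and $\|Y_i\|\le D$. Then $p^{-1/2}\sum_iY_i$ and $\mathcal N(0,\Sigma)$ have a coupling whose $L^2$ distance is at most $5\sqrt d\,D(1+\log p)/\sqrt p$.

**(F3)** (Cohen, Daubechies, and Vial (1993).) There is an orthonormal basis $(\psi_{jk})$ of $L^2[0,1]$ consisting of $C^1$ functions, with at most $2^{j+1}$ functions on level $j$, such that
$$\sum_k|\psi_{jk}(x)|\lesssim2^{j/2},\qquad\sum_k|\psi_{jk}'(x)|\lesssim2^{3j/2},\qquad|\langle u,\psi_{jk}\rangle|\lesssim\|u\|_{C^s}2^{-j(s+1/2)}.$$
The scaling functions are included in the lowest level.

**(F4)** (Nussbaum (1996).) On a Hölder ball of densities on $[0,1]$ with exponent larger than $1/2$ and a positive lower bound, $P_f^N$ is asymptotically equivalent to the white noise model with drift $\sqrt f$ and noise level $1/(2\sqrt N)$. Both experiments are dominated and have Polish sample spaces. Hence there are Markov kernels that map
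$$\big(2\sqrt N\langle\sqrt f,\psi_{jk}\rangle+\zeta_{jk}\big)_{j,k}\tag{S.1}$$
to laws within $o(1)$ of $P_f^N$ in total variation, uniformly on $\mathcal F$.

We also need a form of clipping that leaves the standard normal law invariant. For $t\ge1$, let $U$ be uniform on $[t,2t]$. Given $U$, let $Y^*$ be standard normal conditioned on $|Y^*|>U$. Define $\mathrm{Cl}_t(y)=y$ if $|y|\le U$, and $\mathrm{Cl}_t(y)=Y^*$ otherwise.

**Lemma 1.** *(a) With the same $(U,Y^*)$ for both arguments, $\mathbf E|\mathrm{Cl}_t(y)-\mathrm{Cl}_t(y')|^2\lesssim t|y-y'|$.*

*(b) Let $|\mu|\le t/20$ and $0<r<1$, and let $Y\sim\mathcal N(\mu,1)$ be independent of $(U,Y^*)$. Then*
$$\chi^2\Big(\sqrt r\,\mathrm{Cl}_t(Y)+\sqrt{1-r}\,\zeta\ \Big\|\ \mathcal N(\sqrt r\mu,1)\Big)\lesssim r\mu^2e^{-t^2/8}.$$
*The constants are absolute.*

*Proof.* Given $U$, the excess $|Y^*|-U$ is stochastically smaller than an exponential variable with rate $U$.

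(a) If both $|y|$ and $|y'|$ are at most $U$, the squared difference is at most $4t|y-y'|$. If both exceed $U$, it is zero. The remaining event has probability at most $|y-y'|/t$, and on it the conditional second moment given $U$ is $\lesssim t^2$.

(b) By convexity we may fix $U$. The density of $\mathrm{Cl}_t(Y)$ with respect to $\mathcal N(\mu,1)$ is $1$ for $|y|\le U$, and $\mathbf Ee^{\mu(Y^*-y)}$ for $|y|>U$. In the latter case,
$$|\mathbf Ee^{\mu(Y^*-y)}-1|\le|\mu|\,\mathbf E\big[(|Y^*|+|y|)e^{|\mu|(|Y^*|+|y|)}\big]\lesssim|\mu||y|e^{2|\mu||y|}\le|\mu||y|e^{y^2/10}.$$
There we also have $(y-\mu)^2/2\ge0.45y^2$. So
$$\chi^2\big(\mathrm{Cl}_t(Y)\,\|\,\mathcal N(\mu,1)\big)\lesssim\mu^2\int_{|y|>t}y^2e^{-y^2/4}\,dy\lesssim\mu^2e^{-t^2/8}.$$
The channel $y\mapsto\sqrt ry+\sqrt{1-r}\,\zeta$ replaces the likelihood ratio by its conditional expectation under a bivariate normal law with correlation $\sqrt r$. This multiplies its $i$th Hermite coefficient by $r^{i/2}$, and hence its variance by at most $r$. □

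### S2. Proof of Theorem 1

Projecting the data onto $[0,1]$ does not increase the errors, so assume $\bar X\in[0,1]^n$. All bounds below are uniform in $f$ and in the errors. We may assume that one of three cases holds:

- (I) $\rho\le\rho_1^2$ for a constant $\rho_1\in(0,1)$;
- (II) $\rho\to1$ and $s\le3$;
- (III) $\rho\to1$ and $s>3$.

Choose $w\to\infty$ with $w\le\log N$ and $w^{s+1}\eta/\eta^*\to0$. In case (II) with $s=3$, require this convergence with the extra factor $(\log n)^{5/4}$. Choose $J$ with
$$m:=2^J\asymp wN^{1/(2s)}.$$

**Step 1: A pilot estimate that is nearly independent of the data.** Since $s>1$, we can fix $b$ with $1/(4s)<b<1/(2s+2)$. Let $2^{J_0}\asymp N^b$ and $\omega=2^{-J_0(s+1/2)}$. Define the vectors
$$\pi(f)=(\langle f,\psi_{jk}\rangle)_{j\le J_0,k},\qquad\bar\pi=\Big(\frac1n\sum_i\psi_{jk}(\bar X_i)\Big)_{j\le J_0,k}.$$
Let $\mathcal G\subset\mathcal F$ be a finite $\omega$-net in the supremum norm. Our pilot estimate is a $g\in\mathcal G$ minimizing $\|\pi(g)-\bar\pi-\omega\zeta\|_\infty$. By (F3) and (1.1),
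$$\frac{\mathbf E\|\bar\pi-\pi(f)\|}{\omega}\lesssim\frac{2^{J_0/2}n^{-1/2}+2^{3J_0/2}\eta}{\omega}\lesssim N^{b(s+1)-1/2}+\eta N^{b(s+2)}\to0.$$
Apply (F1) with $H=(X,\bar X)$. At a cost of $o(1)$ in total variation, we may replace $\bar\pi$ by $\pi(f)$ in the analysis. Then $g$ is independent of $(X,\bar X)$, and
$$\|\pi(g)-\pi(f)\|_\infty\le\omega(1+2\|\zeta\|_\infty).$$
By (F3), with probability tending to one,
$$\|g-f\|_\infty\lesssim2^{J_0/2}\omega\log N+2^{-J_0s}\lesssim\gamma:=N^{-bs}\log N.$$
We condition on such a $g$. Note that $\sqrt N\gamma^2\to0$ and $m\gamma^2\to0$.

**Step 2: A nearly Gaussian statistic.** For $j\le J$ and $x\in[0,1]^n$ let
$$Y_{jk}(x)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi_{jk}(x_i)}{\sqrt{g(x_i)}}+(\sqrt n+\zeta_0)\langle\psi_{jk},\sqrt g\rangle.$$
By (F3) and (1.1),
$$\sum_k|Y_{jk}(\bar X)-Y_{jk}(X)|\lesssim B_j:=\sqrt n\,\eta\,2^{3j/2}.\tag{S.2}$$

The mean $\vartheta$ of $Y(X)$ has entries $\sqrt n\langle\psi_{jk},f/\sqrt g+\sqrt g\rangle$. The function $f/\sqrt g+\sqrt g$ has bounded $C^s$ norm. Hence, for a constant $C$,
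$$|\vartheta_{jk}|\le A_j:=C\sqrt n\,2^{-j(s+1/2)}.$$
The covariance $\Sigma$ of $Y(X)$ satisfies
$$\Sigma-I=\big(\langle\psi_{jk}\psi_{j'k'},f/g-1\rangle\big)-e_1e_1^\top+e_2e_2^\top,$$
where $e_1$ and $e_2$ are the coefficient vectors of $f/\sqrt g$ and $\sqrt g$. Bessel's inequality gives $\|\Sigma-I\|_F\lesssim\sqrt m\gamma\to0$.

For numbers $c_j\in[0,1]$ and $\tau_j>0$, define $\Lambda(y)=(c_jy_{jk}+\tau_j\zeta_{jk})_{j\le J,k}$. The vectors $\big(\psi_{jk}(X_i)/(\tau_j\sqrt{g(X_i)})\big)_{j,k}$ have dimension $\lesssim m$ and squared norm $\lesssim\sum_j2^j\tau_j^{-2}$. Center them and apply (F2), then (F1). For $G\sim\mathcal N(\vartheta,I)$ this yields
$$\mathrm{TV}\big(\Lambda(Y(X)),\Lambda(G)\big)\lesssim o(1)+\sqrt{E_1},\qquad E_1:=\frac{m\log^2n}{n}\sum_{j\le J}\frac{2^j}{\tau_j^2}.\tag{S.3}$$

**Step 3: Reduction.** It suffices to randomize $Y(\bar X)$, without using $f$, into a vector $W$ with
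$$\mathrm{TV}\big(W,\mathcal N(\sqrt\rho\,\vartheta,I)\big)\to0.\tag{S.4}$$
Indeed, append independent standard normal coordinates for $j>J$. Since
$$f/\sqrt g+\sqrt g-2\sqrt f=(\sqrt f-\sqrt g)^2/\sqrt g,$$
the squared distance between $(\sqrt\rho\,\vartheta,0)$ and the mean of (S.1) is $\lesssim N\gamma^4+N2^{-2sJ}\to0$. So the extended vector is within $o(1)$ of (S.1) in total variation, and (F4) completes the construction.

**Step 4: Proof of (S.4) in case (I).** Let $Y'(x)=\sqrt{\rho_1}\,Y(x)+\sqrt{1-\rho_1}\,\zeta$ and $r=\rho/\rho_1\le\rho_1$. Choose $j_1$ with $2^{j_1}\asymp N^{1/(2s+1)}$, and set
$$t_j=20A_j+1+J-j.$$
Form $Y''(x)$ by applying independent copies of $\mathrm{Cl}_{t_j}$ to the coordinates of $Y'(x)$ with $j_1<j\le J$, leaving the others unchanged. Define
$$W(x)=\sqrt r\,Y''(x)+\sqrt{1-r}\,\zeta',\qquad W=W(\bar X).$$

Consider first the exact data. In (S.3) we have $E_1\lesssim m^2\log^2n/n\to0$, so $Y'(X)$ is within $o(1)$ of $\mathcal N(\sqrt{\rho_1}\vartheta,I)$. For this Gaussian input, the output has independent coordinates. By Lemma 1(b), its Kullback–Leibler divergence from $\mathcal N(\sqrt\rho\vartheta,I)$ is at most a constant times
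$$\sum_{j\le J}\rho\,2^jA_j^2e^{-t_j^2/8}\lesssim N2^{-2sJ}\sum_{i\ge0}2^{2si}e^{-i^2/8}\lesssim w^{-2s}.$$
Hence (S.4) holds for $W(X)$.

Now use the same auxiliary randomness for $X$ and $\bar X$. By (F1), (S.2), and Lemma 1(a),
$$\begin{aligned}
\mathrm{TV}(W(\bar X),W(X))^2&\lesssim\rho\sum_{j\le j_1}B_j^2+\rho\sum_{j_1<j\le J}t_jB_j\\
&\lesssim N\eta^22^{3j_1}+N\eta\,2^{-(s-1)j_1}+N\eta\,n^{-1/2}2^{3J/2}\\
&\lesssim\Big(\eta N^{\frac{s+2}{2s+1}}\Big)^2+\eta N^{\frac{s+2}{2s+1}}+w^{3/2}\eta\,n^{-1/2}N^{1+\frac3{4s}}\to0.
\end{aligned}$$

**Step 5: Proof of (S.4) in cases (II) and (III).** Here we take $W=\Lambda(Y(\bar X))$. By (F1), (S.2), and (S.3), it suffices to choose $c_j$ and $\tau_j$ so that $E_1$ and the two quantities
$$E_2=\sum_{j\le J}\Big[(c_j-\sqrt\rho)^2n2^{-2sj}+2^j(c_j^2+\tau_j^2-1)^2\Big],\qquad E_3=\sum_{j\le J}\frac{B_j}{\tau_j}$$
tend to zero.

*Case (II).* If $s<3$, fix $p$ with $s<p<\min\{3,2s-1\}$ and let $\varepsilon=1/2$. If $s=3$, let $p=3$ and $\varepsilon=(\log n)^{-1/2}$. Set
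$$u_j=\varepsilon2^{-p(J-j)},\qquad c_j^2=\rho-u_j,\qquad\tau_j^2=1-c_j^2\ge u_j.$$
Then $E_1\lesssim m^{p+1}\log^2n/(\varepsilon n)\to0$, because $p+1<2s$. Furthermore,
$$E_2\lesssim\varepsilon^2w^{-2s}\sum_{i=0}^J2^{-2(p-s)i},\qquad E_3\lesssim\varepsilon^{-1/2}w^{3/2}\frac{\eta}{\eta^*}\sum_{i=0}^J2^{-(3-p)i/2}.$$
Both sums are bounded if $s<3$, and of order $\log n$ if $s=3$. In either case $E_2\to0$ and $E_3\to0$.

*Case (III).* Fix $p\in(3,s)$ and let $\varepsilon=w^{-s-1}$. Choose $j_2\le J$ with $2^{sj_2}\asymp\sqrt n\kappa$. For $j\le j_2$ set
$$c_j=\sqrt\rho,\qquad\tau_j^2=\max\{1-\rho,\varepsilon\kappa\}.$$
For $j_2<j\le J$ set
$$u_j=\varepsilon\kappa2^{p(j-j_2)},\qquad c_j^2=\rho-u_j,\qquad\tau_j^2=1-c_j^2\ge u_j.$$
This is possible because $u_j\lesssim\varepsilon w^s\to0$.

All $\tau_j^2$ are at least $\varepsilon\kappa$. Since $1/s+1/(4s+2)<1$, we get $E_1\lesssim m^2\log^2n/(\varepsilon\kappa n)\to0$.

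The first part of $E_2$ is $\lesssim\varepsilon^2\kappa^2n2^{-2sj_2}\lesssim\varepsilon^2$, because $p<s$. The second part vanishes unless $1-\rho<\varepsilon\kappa$. In that event $\kappa\le2n^{-1/(4s+2)}$, and the second part is
$$\lesssim2^{j_2}\varepsilon^2\kappa^2\lesssim\varepsilon^2n^{1/(2s)}\kappa^{2+1/s}\lesssim\varepsilon^2.$$
Finally, because $p>3$,
$$E_3\lesssim\frac{\sqrt n\,\eta\,2^{3j_2/2}}{\sqrt{\varepsilon\kappa}}\asymp\varepsilon^{-1/2}\eta\,n^{\frac12+\frac3{4s}}\kappa^{-\frac{s-3}{2s}}\to0.\qquad\square$$

### S3. Proof of Theorem 2

We first show that the loss may be allowed to depend on a random parameter of the error mechanism. Let $c_1=\min\{L-1,1-c_0\}/2$.

**Lemma 2.** *For each $n$, let $\Xi$ be a random element of a standard Borel space. Let densities $f_\xi$ and sets $A(\xi)\subset[0,1]^N$ depend measurably on its value $\xi$, with $f_\xi(0)=1$ and $\|f_\xi-1\|_{C^s}\le c_1$. Given $\Xi$, let $X\sim P^n_{f_\Xi}$ and $Z^*\sim P^N_{f_\Xi}$. Suppose there is a random vector $\bar X$ such that*

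*(i) $\frac1n\sum_i\mathbf E|X_i-\bar X_i|=o(\eta)$;*

*(ii) $\mathbf P\{Z^*\in A(\Xi)\}\to1$;*

*(iii) $\mathbf P\{Z\in A(\Xi)\}\to0$ whenever $Z$ is obtained from $\bar X$ by a sequence of Markov kernels.*

*Then $\Delta(n,\eta,N)\to1$.*

*Proof.* Let $\iota$ be a Borel injection of the state space of $\Xi$ into $(0,n^{-2})$. Set $\tilde f_\xi(x)=f_\xi(x)+\iota(\xi)(1-2x)$. For large $n$ this density lies in $\mathcal F$. Its value at $0$ determines $\xi$, and $\mathrm{TV}(P^n_{\tilde f_\xi},P^n_{f_\xi})\le1/n$.

By (ii) there are $\epsilon_n\to0$ such that $B=\{\xi:P^N_{f_\xi}(A(\xi))\ge1-\epsilon_n\}$ satisfies $\mathbf P\{\Xi\in B\}\to1$. For $z\in[0,1]^N$, let $\ell(f,z)=1$ if $f=\tilde f_\xi$ for some $\xi\in B$ and $z\notin A(\xi)$. Let $\ell(f,z)=0$ otherwise. Reporting the exact sample itself gives $\mathcal R(\ell,N,0)\le\epsilon_n+1/n$.

Given $\Xi=\xi$, couple $X$ with $\tilde X\sim P^n_{\tilde f_\xi}$ so that they differ with probability at most $1/n$. Let the data be $\bar X$ if $\tilde X=X$ and the average error of $\bar X$ is at most $\eta$, and let them be $\tilde X$ otherwise. Their conditional law lies in $\mathcal Q_n(\tilde f_\xi,\eta)$. By (i) they equal $\bar X$ with probability tending to one. By (iii), the risk of any sequence of rules, averaged over $\Xi$, tends to one. □

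Fix a $C^\infty$ function $v$ with compact support in $(0,1)$ such that $v(1-x)=-v(x)$ and $\int v^2=1$. Then
$$\int v=\int v^3=\int v\,(v')^2=0.$$
For an integer $m$, call $[(j-1)/m,j/m)$ the $j$th cell, and let $v_j(x)=v(mx-j+1)$. For $\sigma\in\{-1,1\}^m$ define
$$f_\sigma=1+a\sum_{j=1}^m\sigma_jv_j,\qquad a=cm^{-s},\qquad\lambda=n/m,\qquad\theta=a\sqrt\lambda.$$
The constant $c\in(0,1]$ is chosen so small that these densities, and those in case (A) below, are within $c_1$ of $1$ in $C^s$ norm. For $x\in[0,1]^p$, where $p$ is $n$ or $N$, define
$$T_j(x)=\sqrt{m/p}\ \sum_{i=1}^pv_j(x_i),\qquad j=1,\dots,m.$$
Finally, let $\Gamma(y)=\theta^{-2}\log\cosh(\theta y)$. This function is even, with $\Gamma(0)=0$ and $0<\Gamma''\le1$. We apply $\Gamma'$ to vectors coordinatewise.

**Lemma 3.** *Let $m\to\infty$, $m\lesssim N^{1/(2s)}$, and $\theta\le1$. Let $\sigma$ be uniform on $\{-1,1\}^m$. Given $\sigma$, let $X'\sim P^n_{f_\sigma}$ and $Z^*\sim P^N_{f_\sigma}$. Write $T=T(X')$.*

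*(a) There are standard normal vectors $G$ and $G^*$, each independent of $\sigma$, such that*
$$\|T-\theta\sigma-G\|=o_{\mathbf P}(1),\qquad\|T(Z^*)-\sqrt\rho\,\theta\sigma-G^*\|=o_{\mathbf P}(1).$$

*(b) Let $Z$ be obtained from $X'$ by a Markov kernel, and let $H\in\mathbb R^m$ be a function of $(X',Z)$. Then*
$$\langle\sigma-\theta\Gamma'(T),H\rangle=\|H\|\cdot O_{\mathbf P}(1).$$

*Proof.* (a) Given $\sigma$, the vector $\sqrt m\,(v_j(X_1'))_j$ has norm $\lesssim\sqrt m$, mean $a\sigma/\sqrt m$, and covariance $I-a^2\sigma\sigma^\top/m$. A centered normal vector with this covariance can be coupled with a standard one at $L^2$ distance at most $a^2$. Now apply (F2), noting that $m\log p/\sqrt p\to0$ for $p\in\{n,N\}$.

(b) Given $(X',Z)$, the $\sigma_j$ are independent with means
$$\mu_j=\tanh\Big(\sum_i\operatorname{artanh}(av_j(X_i'))\Big).$$
By Chebyshev's inequality, $\langle\sigma-\mu,H\rangle=\|H\|O_{\mathbf P}(1)$. Since $\theta\Gamma'(T_j)=\tanh(\sum_iav_j(X'_i))$, we have $|\mu_j-\theta\Gamma'(T_j)|\lesssim a^3M_j$, where $M_j$ is the number of observations in cell $j$. Hence
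$$\mathbf E\|\mu-\theta\Gamma'(T)\|\lesssim a^3\lambda\sqrt m=c\,\theta^2m^{1/2-s}\to0.\qquad\square$$

Since $\eta/\eta^*\to\infty$, we may assume that one of the following cases holds:

- (A) $\eta N^{(s+2)/(2s+1)}\to\infty$;
- (B) $\eta\lesssim N^{-(s+2)/(2s+1)}$ and $\eta N^{1+3/(4s)}/\sqrt n\to\infty$;
- (C) $s>3$, $\kappa\to0$, and $\eta\,n^{1/2+3/(4s)}\kappa^{-(s-3)/(2s)}\to\infty$.

In each case we verify the conditions of Lemma 2. Below, $w\le\log N$ is a sequence that tends to infinity as slowly as required.

**Case (A): Erasing one bump.** Let $h=wN^{-1/(2s+1)}$ with $h^{s+2}=o(\eta)$. Let $\Xi$ be uniform on $[0,1]$, and let $f_\xi(x)=1+c\,\xi h^sv(x/h)$, with distribution function $F_\xi$. Set $\bar X_i=F_\Xi(X_i)$. Since $|F_\xi(x)-x|\lesssim h^{s+1}I_{[0,h]}(x)$, condition (i) holds.

Define
$$\hat\xi(z)=\frac1{cNh^{s+1}}\sum_{i=1}^Nv(z_i/h),\qquad A(\xi)=\{z:|\hat\xi(z)-\xi|\le1/w\}.$$
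Under $P_{f_\xi}^N$ this estimate is unbiased with variance $\lesssim w^{-2s-1}$, which gives (ii). The vector $\bar X$ is uniformly distributed and independent of $\Xi$. So $\mathbf P\{Z\in A(\Xi)\}\le2/w$, which gives (iii).

**Case (B): Dictating the sample in a few cells.** The two conditions in (B) imply
$$1/\rho\lesssim N^{3/(2s(2s+1))},$$
and this exponent is less than $1/(2s)$. Choose $w$ with $w^4\sqrt n\,N^{-1-3/(4s)}=o(\eta)$. Set
$$m=\lceil(N/w^4)^{1/(2s)}\rceil,\qquad k=\lceil w/\rho\rceil.$$
Then $\theta^2\asymp w^4/(\rho m)$ and $k^2/\lambda\asymp w^2m/(\rho N)$. Therefore
$$\theta\to0,\qquad k/m\to0,\qquad k^2/\lambda\to0,\qquad\rho k\to\infty,\qquad\rho\theta^2m\to\infty.\tag{S.5}$$

*The errors.* Let $\sigma$ be uniform, and let $S$ be an independent uniformly chosen $k$-subset of $\{1,\dots,m\}$. Given $(\sigma,S)$, draw $U_{j,1},\dots,U_{j,n}$ independently from $f_\sigma$ conditioned on cell $j$, for each $j\in S$. Let $\Xi=(\sigma,S,(U_{j,i}))$ and $f_\Xi=f_\sigma$.

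Given $\Xi$, draw $X\sim P^n_{f_\sigma}$, with cell counts $M_j$. For $j\in S$ and $i\le M_j$, replace the $i$th smallest observation in cell $j$ by the $i$th smallest of $U_{j,1},\dots,U_{j,M_j}$. Call the result $\bar X$.

The total displacement in cell $j$ equals $M_j$ times the $L^1$ distance between two empirical distribution functions. Its expectation is at most $\mathbf E\sqrt{M_j}/m\le\sqrt\lambda/m$. So the expected average error is at most
$$km^{-3/2}n^{-1/2}\lesssim w^4\sqrt n\,N^{-1-3/(4s)},$$
and (i) holds.

In each modified cell we have kept the ranks and replaced the order statistics by an independent copy. Hence $\bar X\sim P^n_{f_\sigma}$ given $(\sigma,S)$. Thus Lemma 3 applies with $X'=\bar X$, and $S$ is independent of $(\sigma,\bar X,Z)$.

For $j\in S$ let
$$R_j=\lambda^{-1/2}\sum_{i\le\lfloor\lambda\rfloor}v_j(U_{j,i}),$$
which is a function of $\Xi$. Given $(\sigma,S)$, the summands have mean $a\sigma_j$ and second moment $1$, and they are independent of $M_j$. So, conditionally, $\mathbf ER_j^2\le2$ and
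$$\mathbf E(T_j-R_j)^2\le\lambda^{-1}\big(\mathbf E|M_j-\lfloor\lambda\rfloor|+a^2\mathbf E(M_j-\lfloor\lambda\rfloor)^2\big)\lesssim\lambda^{-1/2}.$$
By (S.5),
$$\sum_{j\in S}R_j^2=O_{\mathbf P}(k),\qquad\sum_{j\in S}(T_j-R_j)^2=o_{\mathbf P}(1).\tag{S.6}$$

Let $A(\Xi)$ be the set of $z$ for which $V=T(z)$ satisfies
$$\sum_{j=1}^mV_j^4\le4m,\qquad\langle\sigma,V\rangle\ge\tfrac12\sqrt\rho\,\theta m,\qquad\sum_{j\in S}\Gamma'(R_j)V_j\le\tfrac14\sqrt\rho\,k.\tag{S.7}$$

*Proof of (ii).* Let $V=T(Z^*)$. By Lemma 3(a) and (S.5), the first two inequalities hold with probability tending to one. Given $\Xi$, the vector $V$ has mean $\sqrt\rho\,\theta\sigma$ and covariance at most $I$. By (S.5) and (S.6), the sum in the third inequality is
$$O_{\mathbf P}(\sqrt\rho\,\theta k+\sqrt k)=o_{\mathbf P}(\sqrt\rho\,k).$$

*Proof of (iii).* Let $V=T(Z)$. We work on the event that the first two inequalities in (S.7) hold, which is determined by $(\sigma,Z)$. There $\|V\|^2\le2m$, and Lemma 3(b) gives
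$$\langle\Gamma'(T),V\rangle\ge\tfrac12\sqrt\rho\,m-O_{\mathbf P}(\sqrt m/\theta)=\big(\tfrac12-o_{\mathbf P}(1)\big)\sqrt\rho\,m.$$
Given $(\sigma,\bar X,Z)$, the set $S$ is uniform. So $\sum_{j\in S}\Gamma'(T_j)V_j$ has conditional mean $(k/m)\langle\Gamma'(T),V\rangle$. By Lemma 3(a), its conditional variance is at most
$$\frac km\sum_jT_j^2V_j^2\le\frac km\Big(\sum_jT_j^4\sum_jV_j^4\Big)^{1/2}=O_{\mathbf P}(k).$$
Likewise $\sum_{j\in S}V_j^2=O_{\mathbf P}(k)$. By (S.6), replacing $T_j$ by $R_j$ changes the sum by $o_{\mathbf P}(\sqrt k)$. Since $\rho k\to\infty$, we obtain
$$\sum_{j\in S}\Gamma'(R_j)V_j\ge\big(\tfrac12-o_{\mathbf P}(1)\big)\sqrt\rho\,k.$$
Hence the probability that all three inequalities in (S.7) hold tends to zero.

**Case (C): Dictating a fractional part in one cell.** Here $\rho\to1$. Choose $w$ such that
$$\varepsilon:=w^2\sqrt\kappa\to0,\qquad w^2n^{-1/2-3/(4s)}\kappa^{(s-3)/(2s)}=o(\eta).$$
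Let $m=\lceil(\sqrt n\kappa)^{1/s}\rceil$. Since $\kappa\ge n^{-1/(4s+2)}$, we have $n^{1/(2s+1)}\le m\lesssim N^{1/(2s)}$, and
$$\theta\le1,\qquad\sqrt m/\theta\asymp\kappa m.\tag{S.8}$$

*The errors.* Let $\Xi=(\sigma,j_0,R)$ have independent components, uniform on $\{-1,1\}^m$, $\{1,\dots,m\}$, and $[0,\varepsilon)$, respectively. Let $f_\Xi=f_\sigma$ and, given $\Xi$, let $X\sim P^n_{f_\sigma}$. Define $t\in[0,\varepsilon)$ by
$$T_{j_0}(X)+t-R\in\varepsilon\mathbb Z.$$
Then $t$ is uniform and independent of $(\sigma,j_0,X)$. With $u_i=mX_i-j_0+1$, set
$$\bar X_i=X_i+\frac\nu m\,v'(u_i),\qquad\nu=\frac{t}{\sqrt\lambda\int(v')^2}.$$
Only points in cell $j_0$ move. The expected average error is
$$\lesssim\varepsilon m^{-3/2}n^{-1/2}\asymp w^2n^{-1/2-3/(4s)}\kappa^{(s-3)/(2s)},$$
so (i) holds.

Given $(\sigma,j_0)$, the variable $\lambda^{-1}\sum_iv'(u_i)^2$ has mean $\int(v')^2$ and variance $\lesssim1/\lambda$. A Taylor expansion therefore gives
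$$T_{j_0}(\bar X)-T_{j_0}(X)=\lambda^{-1/2}\Big(\nu\sum_iv'(u_i)^2+O(\nu^2M_{j_0})\Big)=t+O_{\mathbf P}(\varepsilon/\sqrt\lambda).$$
Consequently,
$$\operatorname{dist}(T_{j_0}(\bar X)-R,\varepsilon\mathbb Z)=o_{\mathbf P}(\varepsilon/w).\tag{S.9}$$

For large $n$, the map $u\mapsto u+\nu v'(u)$ is a diffeomorphism of $[0,1]$ with derivative $1+O(\nu)$. Given $(\sigma,j_0,t)$, the $\bar X_i$ are therefore i.i.d. Their density equals $f_\sigma$ outside cell $j_0$ and differs from it by $O(\nu)$ inside. The $\chi^2$ divergence per observation is $\lesssim\nu^2/m\lesssim\varepsilon^2/n$. Thus, if $X'\sim P^n_{f_\sigma}$ given $(\sigma,j_0)$, then
$$\mathrm{TV}\big((\sigma,j_0,\bar X),(\sigma,j_0,X')\big)\lesssim\varepsilon\to0.\tag{S.10}$$

Let $\bar\Gamma=\mathbf E\Gamma(\theta+\zeta_0)$. Let $A(\Xi)$ be the set of $z$ for which $V=T(z)$ satisfies
$$\|V\|^2\le3m,\qquad\langle\sigma,V\rangle\ge\sqrt\rho\,\theta m-w\sqrt m,\qquad\sum_j\Gamma(V_j)\le m\bar\Gamma+w\sqrt m\tag{S.11}$$
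and
$$\operatorname{dist}(V_{j_0}-R,\varepsilon\mathbb Z)>\varepsilon/w.\tag{S.12}$$

*Proof of (ii).* Since $|\Gamma'(y)|\le|y|$, Lemma 3(a) and Chebyshev's inequality give, for $T=T(X')$,
$$\|T\|^2\le2m+o_{\mathbf P}(m),\quad\langle\sigma,T\rangle=\theta m+O_{\mathbf P}(\sqrt m),\quad\sum_j\Gamma(T_j)=m\bar\Gamma+O_{\mathbf P}(\sqrt m).\tag{S.13}$$
The same holds for $T(Z^*)$, with $\sqrt\rho\,\theta m$ in place of $\theta m$ and $\mathbf E\Gamma(\sqrt\rho\,\theta+\zeta_0)$ in place of $\bar\Gamma$. This expectation is at most $\bar\Gamma$, because $y\mapsto\mathbf E\Gamma(y+\zeta_0)$ is even and convex. So $T(Z^*)$ satisfies (S.11) with probability tending to one. As $R$ is independent of $(j_0,Z^*)$, (S.12) has probability $1-2/w$.

*Proof of (iii).* First apply the kernel to $X'$ instead of $\bar X$. Let $Z$ be its output, $V=T(Z)$, and
$$D_j=\Gamma(V_j)-\Gamma(T_j)-\Gamma'(T_j)(V_j-T_j)\ge0.$$
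On the event (S.11), use Lemma 3(b) with $H=V-T$, followed by (S.13) and (S.8):
$$\begin{aligned}
\sum_jD_j&=\sum_j\Gamma(V_j)-\sum_j\Gamma(T_j)-\theta^{-1}\langle\sigma,V-T\rangle+O_{\mathbf P}(\sqrt m/\theta)\\
&\le(1-\sqrt\rho)\,m+O_{\mathbf P}(w\sqrt m/\theta)=O_{\mathbf P}(w\kappa m).
\end{aligned}$$
The index $j_0$ is uniform and independent of $(\sigma,X',Z)$. Hence, on this event, $D_{j_0}=O_{\mathbf P}(w\kappa)$ and $T_{j_0}=O_{\mathbf P}(1)$. Since $\Gamma''(y)\ge\cosh^{-2}(y)$,
$$D_{j_0}\ge\frac{\min\{(V_{j_0}-T_{j_0})^2,1\}}{2\cosh^2(|T_{j_0}|+1)}.$$
As $w\kappa\to0$, it follows that $|V_{j_0}-T_{j_0}|=O_{\mathbf P}(\sqrt{w\kappa})=o_{\mathbf P}(\varepsilon/w)$ on this event. That is,
$$\mathbf P\big\{\text{(S.11) holds and }|V_{j_0}-T_{j_0}|>\varepsilon/(2w)\big\}\to0.$$
By (S.10), this remains true when $T$ and $Z$ are computed from $\bar X$. Together with (S.9), it shows that the probability of (S.11) and (S.12) both holding tends to zero. This proves (iii) and completes the proof of Theorem 2. □
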